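# The price of adapting to atoms in density and functional estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Ramdas make estimators robust to atoms by discarding repeated observations, which costs nothing on atom-free data. We determine how far this extends when the atoms may be light and their number is unknown. The continuous part has a Hölder density on $[0,1]^d$, with unknown smoothness in a known compact interval, and the atoms have total mass at most $1/2$. For every $L_p$ loss we characterize, up to constants, all the rates that a single estimator can attain in probability. The answer is governed by a geometric mean: the continuous mass that can be hidden between a model with fewer than $k$ atoms and one with fewer than $l\ge k$ atoms has order $1\wedge\sqrt{kl}/(n\log(ek))$.

Consider estimators that are minimax for every number of atoms at the highest smoothness. Such an estimator can also be minimax at every smoothness on atom-free data, whatever the smoothness interval, if and only if $p\le9$. For every $p>1$, discarding ties and applying an estimator that is minimax on atom-free data misses the first requirement by a power of $n$. The same geometric mean gives the optimal length of honest confidence intervals for smooth nondegenerate functionals, when the smoothness is known and at least $d/2$.

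## 1 Introduction

Suppose that
$$X_1,\dots,X_n\stackrel{\rm iid}{\sim}P=(1-\pi)F+\pi H,$$
where $F$ has a density $f$ and $H$ is discrete. Saha and Ramdas (2025) keep the set $\mathcal U_n$ of *singletons*, the values seen exactly once, and pass it to a method for continuous data. This wrapper has no effect when there are no atoms. For a kernel estimator tuned to a known smoothness $s$, they obtain the classical $L_1$ rate $n^{-s/(2s+d)}$, provided every atom has mass at least a suitable multiple of $\log n/n$.

Their mass condition ensures that few atoms appear as singletons. Without it, and with $s$ unknown, a cluster of singletons has two explanations. It may be a bump of a rough density, which should be kept. It may also come from light atoms on top of a smooth density, and should then be removed.

The ties carry evidence about this choice. If $l$ light atoms produce $M$ observations, they produce about $M^2/l$ ties or more. A competing model with $k$ atoms can explain about $k$ ties. So the two explanations should be confusable up to $M\approx\sqrt{kl}$. We prove that the correct threshold, as a fraction of the sample, is
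$$\varepsilon(k,l)=1\wedge\frac{\sqrt{kl}}{n\log\big(e(k\wedge l)\big)}.\tag{1.1}$$
For procedures that see only $\mathcal U_n$, the threshold is $1\wedge(k\vee l)/n$ as soon as both models allow an atom.

### 1.1 Related works

#### 1.1.1 Mixed discrete-continuous observations

The closest work is Saha and Ramdas (2025), which proves consistency and upper bounds but does not study adaptation. Orlitsky et al. (2004) and Anevski et al. (2017) estimate the discrete part of such mixtures. Panov and Ryabchenko (2026) separate the two parts by Fourier methods. We know of no earlier result on joint adaptation to the smoothness and the number of atoms.

#### 1.1.2 Huber-robust estimation and adaptation

Under arbitrary contamination, Liu and Gao (2019) show that pointwise adaptation to both the smoothness and the contamination level is impossible. The device of confusing a rough bump with contamination is theirs. Zhang and Ren (2023) treat $L_p$ losses and also prove an impossibility result. The exponent $1/a(s)$ below appears in the lower bounds of Uppal et al. (2020). Our theorem on singletons is an analogue of these results. The geometric mean (1.1) is specific to atoms, since arbitrary contamination need not produce ties.

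Luo and Gao (2024), Wang et al. (2026) and Ma et al. (2026) study confidence intervals under unknown amounts of contamination or missingness. Describing adaptation through pairs of classes goes back to the between-class modulus of Cai and Low (2004, 2005). Our selection rule is in the spirit of Lepski (1991).

#### 1.1.3 Estimating the unseen

The use of Cauchy–Schwarz to relate singletons, doubletons and the number of species is due to Chao (1984). Logarithmic gains from higher multiplicities were found by Valiant and Valiant (2011). We take the tools of Chebyshev weights and moment matching from Wu and Yang (2019). Moment matching between hypotheses of unequal sizes also occurs in tolerant testing (Canonne et al., 2022). Here we need priors with very different numbers of atoms, and a polynomial degree chosen from the observed ties.

### 1.2 Contributions and outline

- We characterize all attainable adaptive $L_p$ rates up to constants (Theorem 2.2), and do the same for estimators based on singletons (Theorem 2.3).
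- We find the best rate compatible with minimax robustness at the highest smoothness (Corollary 2.4). We then decide exactly when it costs nothing on atom-free data (Corollary 2.5).
- For smooth nondegenerate functionals and known $s\ge d/2$, we find the optimal length of an interval that must remain valid under many more atoms than are present (Theorem 4.2).

Section 2 states the results on densities, and Section 3 constructs the estimator. Section 4 treats functionals. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Adaptive density estimation in the presence of atoms

Let $\mathcal X=[0,1]^d$. Fix $p\in[1,\infty]$, $0<s_-<s_+<\infty$, $B\ge2$, $B_0\in[0,1/2]$ and $\alpha\in(0,1/4]$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on these quantities and on $d$. We always assume $n\ge n_0$. Procedures may be randomized.

The Hölder norm $\|f\|_{C^s}$ is the largest sup norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest $(s-\lceil s\rceil+1)$-Hölder seminorm of a derivative of order $\lceil s\rceil-1$.

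**Definition 2.1.** Let $\Sigma(s)$ be the set of densities on $\mathcal X$ with $f\ge B_0$ and $\|f\|_{C^s}\le B$. For $s\in[s_-,s_+]$ and $k\in\{1,\dots,n^2\}$, let $\mathcal P(s,k)$ be the set of laws $(1-\pi)F+\pi H$ on $\mathcal X$ with $f\in\Sigma(s)$, $\pi\le1/2$ and **fewer than** $k$ atoms. An estimator $\hat f$ *attains* a function $r(s,k)\in(0,\infty]$ if
$$\mathbb P_P\big(\|\hat f-f\|_p>r(s,k)\big)\le\alpha\qquad\text{for all }(s,k)\text{ and all }P\in\mathcal P(s,k).$$

Thus $k=1$ is the atom-free case, and no minimum mass is assumed. Put $n_p=n$ for $p<\infty$ and $n_\infty=n/\log n$. Define
$$\rho(s)=n_p^{-\frac{s}{2s+d}},\qquad a(s)=\frac{s+d}{s+d/p},$$
$$\omega(s,k;t,l)=\rho(s\wedge t)+\varepsilon(k,l)^{1/a(s\wedge t)}.$$
Here $\rho(s)$ is the classical rate. The function $a$ equals $1$ when $p=1$, and decreases strictly to $1$ when $p>1$.

**Theorem 2.2.** *There are constants $c,C$ with the following properties.*

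1. *If some estimator attains $r$, then $r(s,k)\vee r(t,l)\ge c\,\omega(s,k;t,l)$ for all pairs $(s,k),(t,l)$.*
2. *If $r(s,k)\vee r(t,l)\ge C\,\omega(s,k;t,l)$ for all pairs, then some estimator attains $r$.*

Call a procedure *singleton-based* if it depends on the data only through $\mathcal U_n$. It may know $n$. This includes the wrapper around any base method.

**Theorem 2.3.** *Restrict all classes to $k,l\ge2$. Then both parts of Theorem 2.2 hold for singleton-based estimators, with $\varepsilon(k,l)$ replaced by $1\wedge(k\vee l)/n$.*

We take $k,l\ge2$ because $|\mathcal U_n|=n$ reveals that there are no ties. One heavy atom is enough to hide this information.

Taking $r$ finite on only one class in Theorem 2.2 shows that the minimax rate for known $(s,k)$ is
$$R(s,k)=\rho(s)+\Big(1\wedge\frac{k}{n\log(ek)}\Big)^{1/a(s)}.$$
We consider two requirements on a sequence of estimators.

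- It is **robust** if it attains $O(R(s_+,k))$ on $\mathcal P(s_+,k)$, uniformly in $k$.
- It **pays no price** if it attains $O(\rho(s))$ on $\mathcal P(s,1)$, uniformly in $s\in[s_-,s_+]$.

Among robust estimators there is a single best rate.

**Corollary 2.4.** *Let $a^*(s)=2a(s)-a(s_+)$ and*
$$r^*(s,k)=\rho(s)+\Big(1\wedge\frac{k\log n}{n\log^2(ek)}\Big)^{1/a^*(s)}.$$
*Some robust estimator attains $Cr^*$. If a robust estimator attains $r$, then $r\ge cr^*$ everywhere for large $n$, where $c$ also depends on its robustness constant. In particular, one estimator can be minimax on all the classes $\mathcal P(s,k)$ if and only if $p=1$.*

**Corollary 2.5.** *A robust estimator that pays no price exists if and only if*
$$\max_{s\in[s_-,s_+]}\frac{s\,a^*(s)}{2s+d}<1,\tag{2.1}$$
*where equality is also allowed when $p=\infty$. Consequently:*

1. *For $p\le9$, such an estimator exists for every interval $[s_-,s_+]$.*
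2. *For $p>9$, if $s_-\le d/3$ and $s_+$ is large enough, every robust estimator loses a power of $n$ on atom-free data of smoothness $d/3$.*
3. *For $p=\infty$, such an estimator exists if and only if $1/s_--1/s_+\le1/d$.*

For $p>1$ the wrapper cannot meet both requirements, even when another estimator can.

**Corollary 2.6.** *Suppose that a base estimator attains the classical rate on atom-free samples from $\Sigma(s_-)$. Let $3\le k\le n$ and $(k/n)^{1/a(s_-)}\ge C\rho(s_-)$, where $C$ depends on the base estimator. Then there is $P\in\mathcal P(s_+,k)$ with uniform continuous part under which its wrapper has $L_p$ error at least $c(k/n)^{1/a(s_-)}$, with probability at least $1/2$.*

If $p>1$ and $k\asymp n^{1-\beta}$ for small $\beta>0$, this error exceeds $R(s_+,k)$ by a power of $n$.

## 3 Construction of the estimator

### 3.1 Preliminaries

Partition $\mathcal X$ into dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil s_+\rceil$. Its kernel is bounded by $C2^{jd}$ and vanishes unless both arguments lie in the same cube. So $\Pi_j$ acts on finite signed measures, and
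$$\|\Pi_ju\|_p\le C\|u\|_p,\qquad \|\Pi_j\mu\|_1\le C|\mu|(\mathcal X),\qquad \|\Pi_ju\|_\infty\le C2^{jd}\|u\|_1,$$
$$\|\Pi_j\delta_x\|_2^2\le C2^{jd},\qquad \|u-\Pi_ju\|_\infty\le C2^{-js}\|u\|_{C^s}.$$
The last bound follows from Taylor's theorem. Set $\sigma_j=(2^{jd}/n_p)^{1/2}$, and let $J$ be the largest integer with $2^J\le n_p^{1/(2s_-+d)}$. Let $A$ be a large constant, fixed in Lemma A.4.

**Definition 3.1.** A signed measure $\mu$ *fits* a density $g$ *with budget* $\tau$ if there is $\kappa\in[1/40,1]$ such that, for every $0\le j\le J$, we can write
$$\Pi_j(\mu-\kappa g)=u_j+v_j,\qquad \|u_j\|_p\le A\sigma_j,\quad \|v_j\|_1\le A\tau.$$

The term $u_j$ allows for sampling noise, and $v_j$ allows for the atoms.

### 3.2 Using the ties

Cut five consecutive blocks from the sample, with independent $\mathrm{Poisson}(n/10)$ lengths. Their total length exceeds $n$ with probability at most $2/n$, and in that case we output the uniform density. For the analysis we extend the sample to an infinite sequence, so that the blocks are independent Poisson processes. Let $N_x^{(i)}$ be the multiplicity of $x$ in block $i$.

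The first two blocks choose a degree:
$$\gamma=\frac{s_-}{4(2s_-+d)}<\frac18,\qquad D=1+\#\{x:N^{(1)}_xN^{(2)}_x\ge1\},\qquad L=1\vee\lfloor\gamma\log D\rfloor.$$
With $\mathsf T_L$ the Chebyshev polynomial, define weights $w(j)$ by
$$b(\lambda)=\frac{2e^{-\lambda}}{L}\Big[1-\mathsf T_L\Big(1-\frac{\lambda}{2L}\Big)\Big]=e^{-\lambda}\sum_{j\ge0}w(j)\frac{\lambda^j}{j!}.$$
For $L=1$ we get $w(j)=\mathbf 1\{j=1\}$, the rule of Saha and Ramdas. Now put
$$\hat\mu_i=\frac1n\sum_xw(N_x^{(i)})\delta_x,\qquad \hat V=\Big|\sum_xw(N_x^{(3)})\,w(N_x^{(4)})\Big|+D^{1-2\gamma}.$$
The statistic $\hat V$ is a weighted count of ties between two blocks. Block 5 is used only in Section 4.

Call a class $(t,l)$ *plausible* if
$$\hat V\le \frac{Al}{\log^2(el)}\quad\text{and}\quad\hat\mu_4\text{ fits some }g\in\Sigma(t)\text{ with budget }\frac{\sqrt{l\hat V}}{n}.\tag{3.1}$$
Given the target $r$, select a plausible class whose value of $r$ is at most twice the infimum over plausible classes. Output the corresponding $g$. If no class is plausible, output the uniform density.

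The rule reads only $\hat V$, which takes countably many values, and $\Pi_J\hat\mu_4$. Rounding the latter to a countable grid, within $1/n$ in sup norm, changes only $A$ and makes any selection measurable. We suppress this rounding.

## 4 Confidence intervals for density functionals

Fix a known $s\ge d/2$. We use the von Mises expansion that underlies the estimators of Kandasamy et al. (2015) and Saha and Ramdas (2025).

**Assumption 4.1.** For $g\in\Sigma(s)$ there are uniformly bounded Borel functions $\psi_g$ with $\int\psi_g\,g=0$ and
$$\Big|T(f)-T(g)-\int\psi_g\,f\Big|\le C\|f-g\|_2^2\qquad(f,g\in\Sigma(s)).$$
Moreover, $\psi_{f_0}$ is not almost everywhere zero for some density $f_0$ with $\|f_0\|_{C^s}<B$ and $\inf f_0>B_0$.

Examples are $\int f^2$ and, when $B_0>0$, the Shannon and Rényi entropies of positive finite order. In this section constants may also depend on $s$ and $T$. Call an interval *$K$-honest* if it covers $T(f)$ with probability at least $1-\alpha$ under every $P\in\mathcal P(s,K)$.

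**Theorem 4.2.** *Let $s\ge d/2$ and $K\le n^2$, and let Assumption 4.1 hold.*

1. *There is a $K$-honest interval such that, for every $k\le K$ and $P\in\mathcal P(s,k)$, its length is at most $C\big(n^{-1/2}+\varepsilon(k,K)\big)$ with probability at least $1-\alpha$.*
2. *For every $K$-honest interval and every $k\le K$, there is $P\in\mathcal P(s,k)$ under which its length is at least $c\big(n^{-1/2}+\varepsilon(k,K)\big)$ with probability greater than $\alpha$.*
3. *For singleton-based intervals and $k\ge2$, the bound in part 2 holds with $1\wedge K/n$ in place of $\varepsilon(k,K)$.*

So root-$n$ length is possible exactly when $kK=O(n\log^2(ek))$. Table 4.1 compares the two kinds of procedure.

**Table 4.1.** Orders of magnitude for $2\le k\le l\le n$.

| | Singletons only | All the data |
|---|---|---|
| Mass hidden between classes $k$ and $l$ | $l/n$ | $\sqrt{kl}/(n\log(ek))$ |
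| Robust and no price, for $p>1$ | No wrapper | Exactly as in Corollary 2.5 |
| Root-$n$ intervals at bounded $k$ | Only if $K=O(\sqrt n)$ | If and only if $K=O(n)$ |

## 5 Examples

Take $d=1$ throughout.

### 5.1 Density estimation

Let $p=\infty$ and $[s_-,s_+]=[1,4]$. Wrap any estimator that is minimax on atom-free data over this range. By Corollary 2.6, $\sqrt n$ atoms can force an error of order $n^{-1/4}$ at the uniform density. The estimator of Corollary 2.4 has the same atom-free rates, and its error on $\mathcal P(4,\lceil\sqrt n\rceil)$ is $O(n^{-2/5}(\log n)^{-4/5})$.

Now let $[s_-,s_+]=[1/2,2]$. On atom-free data with $s=1/2$, the best rate of a robust estimator is $(\log n/n)^{2/9}$. The classical rate is $(\log n/n)^{1/4}$.

### 5.2 Entropy

Let $B_0>0$ and $s\ge1/2$. Suppose the data have boundedly many atoms, but coverage must hold with up to $n$ atoms. A singleton-based interval then needs constant length in the worst case, while the interval of Theorem 4.2 has length $O(n^{-1/2})$.

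## 6 Conclusion and future work

Repeated observations limit how many of the singletons can be atoms, and (1.1) measures this information up to constants. It makes robustness free on atom-free data when $p\le9$. For larger $p$, some smoothness intervals force a polynomial price on every estimator.

Our bounds hold at a fixed confidence level. Bounds in expectation may involve different logarithmic factors. We have not addressed computation, and a fast thresholding rule with the same guarantees would be useful. Intervals for functionals with $s<d/2$ are also left open.

## Appendix A. Mathematical details

### A.1 Auxiliary lemmas

Lemmas A.1–A.4 serve the upper bounds, and Lemmas A.5–A.8 the lower bounds.

**Lemma A.1.** *We have $w(0)=0$, $w(1)=1$ and $|w(j)|\le4D^\gamma$. For $\lambda\ge0$,*
$$|b(\lambda)|\le\lambda\wedge(4/L)\le5(1-e^{-\lambda}).$$

*Proof.* Recall that $\mathsf T_L(1)=1$ and
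$$\mathsf T_L^{(j)}(1)=\prod_{i=0}^{j-1}\frac{L^2-i^2}{2i+1}\in\Big[0,\frac{L^{2j}}{j!}\Big].$$
This gives $w(0)=0$, $w(1)=1$ and $|w(j)|\le2(L/2)^j/j!\le2e^{L/2}\le4D^\gamma$.

For $\lambda\le4L$, the bound on $b$ follows from $|\mathsf T_L|\le1$ and $|\mathsf T_L'|\le L^2$ on $[-1,1]$. For $\lambda>4L$, use $|\mathsf T_L(y)|\le|2y|^L$ for $|y|\ge1$. It gives $|\mathsf T_L(1-\lambda/(2L))|\le(\lambda/L)^L\le e^\lambda$, so $|b(\lambda)|\le4/L\le\lambda$. Finally, $\lambda\wedge4\le5(1-e^{-\lambda})$ by concavity. ∎

**Lemma A.2.** *Let $Y_1,Y_2,\dots$ be i.i.d. with density $f\le B$, and let $S_N=\sum_{i\le N}(\delta_{Y_i}-F)$. Write $\|\mu\|_*=\max_{j\le J}\|\Pi_j\mu\|_p/\sigma_j$. Then $\mathbb E\|S_N\|_*\le Cn$ for all $N\le n$.*

*Proof.* By Jensen's inequality, $\mathbb E\|S_N\|_*$ is nondecreasing in $N$. Take an independent $N'\sim\mathrm{Poisson}(2n)$. Since $\mathbb P(N'\ge n)\ge1/2$, it suffices to bound $\mathbb E\|S_{N'}\|_*$. Write $S_{N'}=\xi-(N'-2n)F$, where $\xi$ is a centred Poisson process with intensity $2nF$. As $\|F\|_*\le C\sqrt n$, the second term contributes at most $Cn$.

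For a cube $I$ at level $j$, set $G_I=\sup_I|\Pi_j\xi|/\sqrt{n2^{jd}}$. These variables are independent within a level. Expand in an orthonormal polynomial basis on $I$. Each basis function is bounded by $C2^{jd/2}$, and its integral against $\xi$ has variance at most $2nB$. Bernstein's inequality gives
$$\mathbb P(G_I>y)\le C\exp\big(-c\min\{y^2,\;y\sqrt{n2^{-jd}}\}\big).$$
Here $n2^{-jd}\ge n^{8\gamma}\ge\log n$.

For $p=\infty$, there are at most $2n$ cubes over all levels. Hence $\mathbb E\max_IG_I\le C\sqrt{\log n}$, which proves the claim.

For $p<\infty$, let $M_j$ be the average of $G_I^p$ at level $j$. Then $\|\Pi_j\xi\|_p\le n\sigma_jM_j^{1/p}$, $\mathbb EM_j\le C$ and $\operatorname{Var}M_j\le C2^{-jd}$. So $\mathbb E\max_jM_j\le C+C\sum_j2^{-jd/2}\le C$. ∎

**Lemma A.3.** *If one measure fits both $f\in\Sigma(s)$ and $g\in\Sigma(t)$ with budget $\tau>0$, then*
$$\|f-g\|_p\le C\big(\rho(s\wedge t)+(1\wedge\tau)^{1/a(s\wedge t)}\big),$$
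*where $C$ also depends on $A$.*

*Proof.* We may assume $s\le t$, and also $\tau\le1$, since $\|f-g\|_p\le2B$. Let $\kappa,\kappa'$ be the two scalars in Definition 3.1, and put $z=\kappa f-\kappa'g$. Then $\|z\|_{C^s}\le C$. Subtract the two fits at the largest $j$ with $2^j\le n_p^{1/(2s+d)}$, and add $z-\Pi_jz$. This gives
$$z=u+v,\qquad\|u\|_p\le C\rho(s),\qquad\|v\|_1\le C\tau.$$

Choose $i\ge0$ with $2^{-i}\le\tau^{1/(s+d)}<2^{1-i}$. Then also $z=\Pi_iu+v'$, where
$$v'=\Pi_iv+(z-\Pi_iz),\qquad \|v'\|_\infty\le C(2^{id}\tau+2^{-is})\le C\tau^{s/(s+d)}.$$
The two decompositions imply $|z|\le|u|+|\Pi_iu|+(|v|\wedge|v'|)$. The last term has $L_p$ norm at most
$$\|v\|_1^{1/p}\|v'\|_\infty^{1-1/p}\le C\tau^{1/a(s)}.$$
Finally, $|\kappa-\kappa'|=|\int z|\le\|z\|_p$ and $\kappa(f-g)=z+(\kappa'-\kappa)g$. So $\|f-g\|_p\le C\|z\|_p$. ∎

For an atom $x$ of $P$, write $\lambda_x=nP(\{x\})/10$. In the next lemma, sums run over the atoms of $P$.

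**Lemma A.4.** *If $A$ is a large enough constant, the following holds for every $P\in\mathcal P(s,k)$. On an event determined by blocks 1–4, of probability at least $1-\alpha/2$:*

(a) $\hat V\le Ak/\log^2(ek)$;

(b) $\sum_x|b(\lambda_x)|\le C\sqrt{k\hat V}$ *and* $W:=\sum_x\mathbb E[w(N_x^{(4)})^2\mid D]\le Cn^{3\gamma}\sqrt{k\hat V}$;

(c) $\hat\mu_4$ *fits $f$ with budget* $\sqrt{k\hat V}/n$.

*Proof.* We intersect at most ten events. The constants are chosen so that each fails with probability at most $\alpha/20$.

*Step 1: the number of ties.* Let $\Delta=\mathbb ED=1+\sum_x(1-e^{-\lambda_x})^2\le n$. Almost surely $1\le D\le k$, and $\operatorname{Var}D\le\Delta$. We may assume
$$\Delta/C\le D\le C\Delta.$$
The upper bound is Markov's inequality. The lower bound is trivial if $\Delta\le C$, and follows from Chebyshev's inequality otherwise.

*Step 2: the statistic $\hat V$.* Condition on $D$ and set $V=\sum_xb(\lambda_x)^2$. Lemma A.1 gives
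$$V\le\frac{16k}{L^2}\wedge25\Delta,\qquad \mathbb E[w(N_x^{(4)})^2\mid D]\le16D^{2\gamma}(1-e^{-\lambda_x}).\tag{A.1}$$
Almost surely only atoms contribute to $\sum_xw(N_x^{(3)})w(N_x^{(4)})$. This sum has conditional mean $V$ and conditional variance at most $CD^{4\gamma}\Delta$. By Chebyshev's inequality we may assume that it is within $CD^{1/2+2\gamma}\le CD^{1-2\gamma}$ of $V$. Hence
$$V\le C\hat V,\qquad \hat V\le V+Ck^{1-2\gamma}.$$
If $D\ge\sqrt k$, then $L\ge c\log(ek)$. If $D<\sqrt k$, then $\Delta\le C\sqrt k$. In both cases (A.1) yields (a).

By Cauchy–Schwarz, $\sum_x|b(\lambda_x)|\le\sqrt{kV}$ and
$$W\le16D^{2\gamma}\sqrt{k\Delta}\le CD^{3\gamma}\sqrt{kD^{1-2\gamma}}.$$
Since $D\le Cn$ and $D^{1-2\gamma}\le\hat V$, this proves (b).

*Step 3: the fit.* Let $N$ be the number of points of block 4 drawn from $F$, and put $\kappa=N/n$. Since $\mathbb EN\in[n/20,n/10]$, we may assume $\kappa\in[1/40,1]$. Because $w(1)=1$,
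$$\hat\mu_4-\kappa F=\frac{S_N}{n}+\frac1n\sum_xb(\lambda_x)\delta_x+Z,\qquad Z=\frac1n\sum_x\big(w(N_x^{(4)})-b(\lambda_x)\big)\delta_x.$$
By Lemma A.2 and Markov's inequality, we may assume that the projection of the first term has $L_p$ norm at most $C\sigma_j$ at every level. By (b), the projection of the second has $L_1$ norm at most $C\sqrt{k\hat V}/n$.

Split $\Pi_jZ$ according to whether its absolute value exceeds $\sigma_j$. The small part has $L_p$ norm at most $\sigma_j$. The large part has $L_1$ norm at most $\|\Pi_jZ\|_2^2/\sigma_j$. Given $D$, the terms of $Z$ are independent and centred, so
$$\mathbb E\Big[\sum_{j\le J}\frac{\|\Pi_jZ\|_2^2}{\sigma_j}\,\Big|\,D\Big]\le \frac{CW}{n}\sum_{j\le J}\sqrt{\frac{2^{jd}}n}\le CWn^{-1-4\gamma}.$$
By Markov's inequality and (b), we may assume that every large part has $L_1$ norm at most $C\sqrt{k\hat V}/n$. This proves (c). ∎

The next lemma is the core of the lower bound. It builds two populations of atoms, of unequal sizes, with almost the same ties and different numbers of singletons. For a signed measure $\nu$ on $(0,\infty)$, write
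$$m_j(\nu)=\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\nu(\lambda).$$

**Lemma A.5.** *Let $1\le k\le l$ and $M>0$, and put $\eta=M\log(ek)/\sqrt{kl}$. There are finitely supported positive measures $\nu_0,\nu_1$ on $(0,\infty)$ such that, for an absolute constant $C$,*
$$\int d\nu_0\le C\eta l,\qquad\int d\nu_1\le C\eta k,\qquad\int\lambda\,d(\nu_0+\nu_1)\le6M,$$
$$m_1(\nu_0)-m_1(\nu_1)=M,\qquad\sum_{j\ge2}|m_j(\nu_0)-m_j(\nu_1)|\le C\eta.$$

*Proof.* In this proof let $L=\lceil\log(ek)\rceil$, and set
$$x_i=\frac{i^2}{8L}\quad(1\le i\le L),\qquad x_0=\frac{x_1}{4}\sqrt{\frac kl}.$$
Let $\ell_1,\dots,\ell_L$ be the Lagrange basis polynomials for $x_1,\dots,x_L$. For $\theta>0$ define
$$\nu=\theta\Big(\frac{e^{x_0}}{x_0^2}\delta_{x_0}-\sum_{i=1}^L\ell_i(x_0)\frac{e^{x_i}}{x_i^2}\delta_{x_i}\Big).$$
Let $\nu_0$ and $\nu_1$ be its positive and negative parts. Interpolation is exact up to degree $L-1$, so $m_j(\nu)=0$ for $2\le j\le L+1$.

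The polynomial $1-x\sum_i\ell_i(x)/x_i$ has degree at most $L$, vanishes at $x_1,\dots,x_L$, and equals $1$ at $0$. Therefore
$$m_1(\nu)=\frac\theta{x_0}\prod_{i=1}^L\Big(1-\frac{x_0}{x_i}\Big).$$
Since $\sum_{i\ge1}x_0/x_i\le\frac14\sum_i i^{-2}\le\frac12$, the product is at least $1/2$. Choose $\theta$ so that $m_1(\nu)=M$. Then $\theta\le2Mx_0$, and hence $\theta L^2\le C\eta k$.

Because $0<x_0<x_1$,
$$|\ell_i(x_0)|\le|\ell_i(0)|=\frac{2(L!)^2}{(L-i)!\,(L+i)!}=2\prod_{j=1}^i\Big(1-\frac{i}{L+j}\Big)\le2e^{-i^2/(2L)}\le2e^{-x_i}.$$
Also $e^{x_0}\le2$. Thus $|\nu|(\{x_i\})\le2\theta/x_i^2$ for $0\le i\le L$.

The mass at $x_0$ is positive and at most $4M/x_0\le C\eta l$. The other points carry total absolute mass at most $C\theta L^2\le C\eta k$. This gives the first two bounds. Next,
$$\int\lambda\,d|\nu|\le2\theta\sum_{i=0}^L\frac1{x_i}\le\frac{3\theta}{x_0}\le6M.$$

Finally, for $\lambda\le L/8$,
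$$\mathbb P(\mathrm{Poisson}(\lambda)\ge L+2)\le\frac{\lambda^{L+2}}{(L+2)!}\le\lambda^2(e/8)^L\le\lambda^2e^{-L}\le\frac{\lambda^2}k.$$
So $\sum_{j\ge L+2}|m_j(\nu)|\le2\theta(L+1)/k\le C\eta$. ∎

For densities $f_0,q$ and $\tau>0$, write
$$f_\tau=\frac{f_0+\tau q}{1+\tau}.$$
The *total error* of a test is the sum of its worst-case error probabilities under the two hypotheses.

**Lemma A.6.** *There is an absolute constant $c_0>0$ with the following property. Let $k\le l$ and $0<\tau\le c_0\varepsilon(k,l)$. Among laws with $\pi\le1/2$, consider the hypotheses*

- *$\mathsf H_0$: the density is $f_0$ and there are fewer than $l$ atoms;*
- *$\mathsf H_1$: the density is $f_\tau$ and there are fewer than $k$ atoms.*

*Every test based on $n$ observations has total error at least $4/5$.*

*Proof.* Apply Lemma A.5 with $M=2n\tau$, so that $\eta\le2c_0$. Under $i\in\{0,1\}$, draw a Poisson process of pairs $(z,\lambda)$ with intensity $q\otimes\nu_i$. Then observe a Poisson process with the random intensity
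$$\Lambda_i=2n(f_0+i\tau q)+\sum_{(z,\lambda)}\lambda\delta_z.$$

By the marking theorem, the observed points of multiplicity $j=1,2,\dots$ form independent Poisson processes with intensities
$$m_j(\nu_i)\,q+\mathbf 1\{j=1\}\,2n(f_0+i\tau q).$$
For $j=1$ these agree under $i=0$ and $i=1$. For $j\ge2$, couple the common parts of the intensities. The two laws of the observation are then within $C\eta$ in total variation.

By Markov's inequality, the number of pairs violates the bound in $\mathsf H_i$ with probability at most $C\eta$. Likewise $\sum\lambda>2n$ has probability at most $6\tau\le6c_0$. Outside these events, $\Lambda_i/\Lambda_i(\mathcal X)$ belongs to $\mathsf H_i$.

Given $\Lambda_i$, at least $n$ points are observed with probability at least $1-2/n$. In that case, $n$ of them taken in random order are i.i.d. from $\Lambda_i/\Lambda_i(\mathcal X)$. Applying the test to these points shows that its total error is at least $1-Cc_0-4/n$. Take $c_0$ small. ∎

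**Lemma A.7.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $f_0\ge2\beta q$, $1\le m\le n$, $0<\eta\le1/8$ and $\eta m\le c_1n\beta$. Then for some $\tau\in[\eta m/n,2\eta m/n]$ there is a law $P_1$ whose continuous part has density $f_\tau$ and whose only atom has mass in $[1/8,1/4]$. Every singleton-based test between $P_1$ and the laws with density $f_0$, $\pi=1/4$ and at most $m+1$ atoms has total error at least $4/5$.*

*Proof.* Let $F_0,Q$ be the laws of $f_0,q$. Put $\zeta=\eta m/n$ and $\vartheta=(1-\eta/n)^{n-1}\ge7/8$. Draw $z_1,\dots,z_m$ i.i.d. from $Q$, and set
$$P_0=\tfrac34F_0+\frac\eta n\sum_{i=1}^m\delta_{z_i}+(\tfrac14-\zeta)\delta_0,\qquad P_1=\tfrac34F_0+\vartheta\zeta Q+(\tfrac14-\vartheta\zeta)\delta_0.$$
This corresponds to $\tau=4\vartheta\zeta/3$.

Write $F_0=(1-\beta)F'+\beta Q$, where $\beta\le1/2$ and $F'$ has a density. Give each observation one of four labels, "$F'$", "$Q$", "light" and "heavy", with probabilities
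$$\tfrac34(1-\beta),\qquad\tfrac34\beta,\qquad\zeta,\qquad\tfrac14-\zeta.$$
Let $N_1,\dots,N_4$ be the label counts. Heavy observations equal $0$. Under $P_0$, a light observation picks one of the $z_i$ uniformly, and $Y_0$ counts the $z_i$ picked exactly once. Under $P_1$, a light observation is drawn from $Q$ with probability $\vartheta$ and equals $0$ otherwise, and $Y_1$ counts the draws from $Q$.

With probability $1-o(1)$, uniformly in the parameters, $N_4\ge n/16$, and then $0\notin\mathcal U_n$. After averaging over the $z_i$, the set $\mathcal U_n\setminus\{0\}$ under $P_i$ consists of $N_1$ independent points from $F'$ and $N_2+Y_i$ independent points from $Q$. So it suffices to compare the laws of $(N_1,N_2+Y_0)$ and $(N_1,N_2+Y_1)$.

Both $Y_i$ have mean $\vartheta\eta m$, and $\operatorname{Var}Y_1\le\eta m$. Resampling one observation changes $Y_0$ by at most $2$, and changes it with probability at most $2\zeta$. The Efron–Stein inequality gives $\operatorname{Var}Y_0\le4\eta m$. Hence $\mathbb E|Y_0-Y_1|\le3\sqrt{\eta m}$.

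Given $(N_1,N_3,Y_0,Y_1)$, the count $N_2$ is binomial. It has $n-N_1-N_3\ge N_4$ trials and success probability in $[\beta,3/4]$. By unimodality, shifting a binomial law by one moves it in total variation by its largest point mass. With at least $n/16$ trials, that mass is at most $C/\sqrt{n\beta}$. The two laws of $\mathcal U_n$ are therefore within
$$C\sqrt{\frac{\eta m}{n\beta}}+o(1)\le\frac15$$
in total variation, if $c_1$ is small. ∎

Fix a smooth density $\varphi$ with compact support in $(0,1/2)^d$, and let $q_h=h^{-d}\varphi(\cdot/h)$.

**Lemma A.8.** *Let $s\in[s_-,s_+]$.*

(a) *There is $c_2\in(0,1]$ such that, for $f_0=1$, $q=q_h$, $h\le1$ and $\tau\le c_2h^{s+d}$, we have $f_\tau\in\Sigma(s)$ and*
$$\|f_\tau-1\|_p\ge\tfrac14\tau h^{-d(1-1/p)}.$$

(b) *Every estimator has $\|\hat f-f\|_p>c\rho(s)$ with probability at least $1/2$ under some $P\in\mathcal P(s,1)$.*

*Proof.* (a) We have $\|\tau q_h\|_{C^s}\le Cc_2\le1$ and $f_\tau\ge1/2$, so $f_\tau\in\Sigma(s)$. The integral of $q_h-1$ over $[0,h/2]^d$ is at least $1/2$. Hölder's inequality gives $\|q_h-1\|_p\ge\frac12h^{-d(1-1/p)}$. Now use $f_\tau-1=\tau(q_h-1)/(1+\tau)$.

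(b) This is the classical bound, proved by the method of Tsybakov (2009, Chapter 2). We recall it to show that $c$ is uniform in $s$. Let $1/h=\lceil n_p^{1/(2s+d)}\rceil$ and cut $\mathcal X$ into $N=h^{-d}$ cubes. Perturb the uniform density on some of the cubes by smooth mean-zero bumps of height $\eta h^s$.

For $p<\infty$, the Varshamov–Gilbert bound gives at least $2^{N/8}$ patterns that differ pairwise on at least $N/8$ cubes. Their $n$-sample Kullback–Leibler divergences from the uniform law are at most $C\eta^2N$. For $p=\infty$, use the $N$ single bumps, whose divergences are at most $C\eta^2\log N$. In both cases the densities are $c\eta h^s$ apart in $L_p$. Fano's inequality with a small constant $\eta$ completes the proof. ∎

### A.2 Proofs of the main results

#### A.2.1 Proof of Theorem 2.2

*Part 1.* Lemma A.8(b) gives the term $\rho(s\wedge t)$. For the other term, assume $k\le l$. Set
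$$h=\varepsilon(k,l)^{1/(s+d)},\qquad\tau=(c_0\wedge c_2)\,\varepsilon(k,l),\qquad f_0=1,\qquad q=q_h.$$
In Lemma A.6 we then have $\mathsf H_0\subset\mathcal P(t,l)$ and $\mathsf H_1\subset\mathcal P(s,k)$.

Suppose that both $r(s,k)$ and $r(t,l)$ were less than $\frac12\|f_\tau-1\|_p$. Choosing whichever of $1$ and $f_\tau$ is nearer to $\hat f$ would give a test with total error at most $2\alpha<4/5$, a contradiction. By Lemma A.8(a),
$$r(s,k)\vee r(t,l)\ge c\,\varepsilon(k,l)^{1/a(s)}.\tag{A.2}$$
This is the claim when $s\le t$.

When $t<s$, apply (A.2) with both classes equal to $(t,l)$. It gives $r(t,l)\ge c\,\varepsilon(l,l)^{1/a(t)}$. It remains to note that $\varepsilon(k,l)\le2\varepsilon(l,l)$, because
$$\frac{\log(el)}{\log(ek)}\le1+\log\frac lk\le2\sqrt{\frac lk}.$$

*Part 2.* Use the estimator of Section 3. The hypothesis gives $\inf r>0$, so the selection is well defined. Let $P\in\mathcal P(s,k)$ with $r(s,k)<\infty$. With probability at least $1-\alpha/2-2/n\ge1-\alpha$, the blocks are available and the event of Lemma A.4 holds.

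On this event $(s,k)$ is plausible, with $g=f$. So the selected class $(t,l)$ satisfies $r(t,l)\le2r(s,k)$. The measure $\hat\mu_4$ fits both $f$ and $\hat f$ with budget $\sqrt{(k\vee l)\hat V}/n$. Both $k$ and $l$ satisfy the first condition in (3.1). Applying it to the smaller of the two gives
$$\frac{\sqrt{(k\vee l)\hat V}}{n}\le\frac{\sqrt{A\,kl}}{n\log(e(k\wedge l))}.$$
Lemma A.3 now gives, for a constant $C'$ independent of $r$,
$$\|\hat f-f\|_p\le C'\omega(s,k;t,l)\le\frac{C'}{C}\big(r(s,k)\vee r(t,l)\big)\le\frac{2C'}{C}\,r(s,k).$$
Take $C=2C'$. ∎

#### A.2.2 Proofs of Theorem 2.3 and Corollary 2.6

*Lower bound.* We claim that for all $s,t$ and all $k,l\ge2$,
$$r(s,k)\vee r(t,l)\ge c\,(1\wedge l/n)^{1/a(s)}.\tag{A.3}$$
For $l=2$ this follows from Lemma A.8(b), since $1/a(s)>s/(2s+d)$.

For $l\ge3$, apply Lemma A.7 with
$$m=(l-2)\wedge n,\qquad h=(m/n)^{1/(s+d)},\qquad f_0=1,\qquad q=q_h,\qquad\beta=\frac{h^d}{2\|\varphi\|_\infty}.$$
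Since $h^d\ge m/n$, a small constant $\eta$ meets the conditions of Lemmas A.7 and A.8(a). The law $P_1$ lies in $\mathcal P(s,2)\subset\mathcal P(s,k)$, and the competing laws lie in $\mathcal P(t,l)$. Their densities are at least $c(m/n)^{1/a(s)}$ apart. The nearest-density test gives (A.3).

Now let $s\le t$. Combine (A.3), its diagonal case $r(s,k)\ge c(1\wedge k/n)^{1/a(s)}$, and Lemma A.8(b).

*Upper bound.* Put $\hat\mu=n^{-1}\sum_{x\in\mathcal U_n}\delta_x$. Almost surely $\mathcal U_n$ consists of all the points drawn from $F$ and fewer than $k$ others. By Lemma A.2, $\hat\mu$ fits $f$ with budget $k/n$ with probability at least $1-\alpha$, after enlarging $A$ if necessary.

Call $(t,l)$ plausible if $\hat\mu$ fits some $g\in\Sigma(t)$ with budget $l/n$, and select as in Section 3. The argument of Section A.2.1 applies with the common budget $(k\vee l)/n$.

*Corollary 2.6.* Use the construction above with $s=s_-$ and $l=k$. Under $P_1$, with probability $1-o(1)$, the singletons are exactly the points from the continuous part and number at least $n/2$. So the wrapper has error $O(\rho(s_-))$ with probability at least $1-\alpha-o(1)$. By hypothesis this error is less than $\frac12\|f_\tau-1\|_p$.

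By Lemma A.7, the nearest-density test errs with probability at least $4/5-\alpha-o(1)>1/2$ under one of the competing laws. Whenever it errs there, $\|\hat f-1\|_p\ge\frac12\|f_\tau-1\|_p$. ∎

#### A.2.3 Proof of Corollary 2.4

Write $\chi(k)=k\log n/(n\log^2(ek))$ and $\zeta=s_+/(2(2s_++d))$. Since $a(s_+)\le1+d/s_+$,
$$\rho(s_+)^{a(s_+)}\ge n^{2\zeta-1}.\tag{A.4}$$

*Attainability.* For $k,l\le n^2$ we have $\varepsilon(k,l)\le3\sqrt{\chi(k)\chi(l)}$. Let $s\le t$ and $y=r^*(s,k)\vee r^*(t,l)$. If $y\ge1$, then $\omega(s,k;t,l)\le2y$. If $y<1$, then
$$\chi(k)\le y^{a^*(s)},\qquad\chi(l)\le y^{a^*(t)}\le y^{a(s_+)}.$$
So $\varepsilon(k,l)\le3y^{a(s)}$ and $\omega(s,k;t,l)\le4y$. By Theorem 2.2, some estimator attains $Cr^*$.

This estimator is robust. For $k\ge n^\zeta$ we have $\chi(k)\le Ck/(n\log(ek))$. For $k<n^\zeta$, (A.4) gives $\chi(k)\le\rho(s_+)^{a(s_+)}$. In both cases $r^*(s_+,k)\le CR(s_+,k)$.

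*Optimality.* Let a robust estimator attain $r$. Set $y=r(s,k)/c$, with $c$ from Theorem 2.2, so that $y\ge\rho(s)\ge\rho(s_+)$. Since $r^*\le2$, we may assume $y\le1$. Take
$$l=\lceil y^{a(s_+)}n\log n\rceil.$$
By (A.4), $n^{2\zeta}\le l\le n^2$, and therefore $R(s_+,l)\le Cy$. Theorem 2.2 for the pair $(s,k),(s_+,l)$ gives $\varepsilon(k,l)\le Cy^{a(s)}$. On the other hand,
$$\varepsilon(k,l)\ge1\wedge\frac{\sqrt{kl}}{n\log(ek)}\ge\sqrt{(1\wedge\chi(k))\,y^{a(s_+)}}.$$
Hence $1\wedge\chi(k)\le Cy^{a^*(s)}$, and so $r^*(s,k)\le Cy$.

*Full adaptation.* If $p=1$, then $r^*(s,k)\le\rho(s)+r^*(s_+,k)\le CR(s,k)$. If $p>1$, then $a^*(s_-)>a(s_-)$, so $r^*(s_-,n)/R(s_-,n)\to\infty$. ∎

#### A.2.4 Proof of Corollary 2.5

By Corollary 2.4, the required estimator exists exactly when $(\log n/n)^{1/a^*(s)}=O(\rho(s))$ uniformly in $s$. Comparing exponents gives (2.1). Equality is allowed only for $p=\infty$, where $\rho(s)$ contains the logarithm.

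Put $u=s/d$. The inequality $s(2a(s)-1)\le2s+d$ is equivalent to
$$0\le(3u+1)\Big(u+\frac1p\Big)-2u(u+1)=\Big(u-\frac13\Big)^2+(3u+1)\Big(\frac1p-\frac19\Big).$$
For $p<9$ it holds strictly for all $u$. For $p=9$ it holds for all $u$, and $a(s_+)>1$. Since $a^*(s)=2a(s)-a(s_+)$ and $a(s_+)\ge1$, part 1 follows.

For $p>9$ the inequality fails at $u=1/3$. Since $a(s_+)\to1$ as $s_+\to\infty$, the ratio in (2.1) then exceeds $1$ at $s=d/3$ for large $s_+$. This proves part 2.

For $p=\infty$ we have $a^*(s)=1+2d/s-d/s_+$. The condition at $s$ becomes $1/s-1/s_+\le1/d$, which proves part 3. ∎

#### A.2.5 Proof of Theorem 4.2

*Part 1.* Use Section 3 with $p=2$, $s_-=s$ and $s_+=s+1$. Put
$$\hat\tau=\frac{\sqrt{K\hat V}}n,\qquad\hat e=n^{-1/2}+\hat\tau.$$
Let $g\in\Sigma(s)$ be a density that $\hat\mu_4$ fits with budget $\hat\tau$, or the uniform density if there is none. Define
$$\hat T=T(g)+\frac{\int\psi_g\,d\hat\mu_5}{\hat\mu_5(\mathcal X)\vee\frac1{20}}.$$

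Let $P\in\mathcal P(s,K)$, and work on the event of Lemma A.4 with $k=K$. Since $s\ge d/2$ and $a(s)\le2$, Lemma A.3 gives $\|g-f\|_2^2\le C\hat e$.

Condition on blocks 1–4, and put $\bar\kappa=(1-\pi)/10\ge1/20$. For $u\in\{1,\psi_g\}$, the integral $\int u\,d\hat\mu_5$ has mean
$$\bar\kappa\int uf+\frac1n\sum_xb(\lambda_x)u(x).$$
By Lemma A.4(b), the second term is at most $C\hat\tau$ in absolute value. The variance is at most $C(n+W)/n^2\le C\hat e^2$, because
$$W\le Cn^{3\gamma}\sqrt{K\hat V}\le C(n+K\hat V).$$
By Chebyshev's inequality, with conditional probability at least $1-\alpha/4$, both integrals are within $C\hat e$ of $\bar\kappa\int uf$. The ratio in $\hat T$ is then within $C\hat e$ of $\int\psi_g\,f$. Assumption 4.1 gives $|\hat T-T(f)|\le C\hat e$.

The functional $T$ is bounded on $\Sigma(s)$ by the same assumption. Intersect $[\hat T-C\hat e,\hat T+C\hat e]$ with a fixed bounded interval containing its range. If the blocks are unavailable, report that fixed interval. The result is $K$-honest. If $P\in\mathcal P(s,k)$, Lemma A.4(a) bounds its length by $C(n^{-1/2}+\varepsilon(k,K))$ with probability at least $1-\alpha$.

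*Parts 2 and 3.* Take $f_0$ from Assumption 4.1, and a smooth density $q$ with $\int\psi_{f_0}q\ne0$. For all small $\tau$, we have $f_\tau\in\Sigma(s)$ and $|T(f_\tau)-T(f_0)|\ge c\tau$.

Consider two hypotheses inside $\mathcal P(s,K)$, with densities $f_0$ and $f_\tau$. Decide for $f_0$ when the interval contains $T(f_0)$. Suppose the interval is shorter than $c\tau$ with probability at least $1-\alpha$ throughout the second hypothesis. Then this test has total error at most $3\alpha<4/5$. This is impossible in each of the following cases, where $c'$ is a small constant.

- Take $\tau=c'\varepsilon(k,K)$, and apply Lemma A.6 with $l=K$.
- Take $\tau=c'n^{-1/2}$ and no atoms. Since $\inf f_0>0$, we have $\chi^2(f_\tau\|f_0)\le C\tau^2$. So the two product laws are within $1/5$ in total variation.
- For a singleton-based interval with $k\ge2$ and $K\ge3$, apply Lemma A.7 with $m=(K-2)\wedge n$ and small constants $\beta$ and $\eta$. Here $\tau\asymp1\wedge K/n$.

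In each case the second hypothesis lies in $\mathcal P(s,k)$. The first two cases prove part 2. The last two prove part 3, since for $K=2$ the term $n^{-1/2}$ dominates $K/n$. ∎
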